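# On the Learnability of Linear Contextual Bandits from Rewards Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners for linear contextual bandits are usually allowed to look at the contexts. Hanna, Yang and Fragouli [14] showed that this is unnecessary when the contexts come from a known distribution: a learner that deploys policies and sees nothing but rewards can still get $\tilde O(d\sqrt T)$ regret in dimension $d$. This leaves open what rewards alone can achieve when the distribution is unknown. We show that the minimax regret is then $T^{1-\Theta(1/\sqrt d)}$, up to factors polynomial in $d$ and $\log T$. The upper bound holds for adaptively chosen contexts with any finite number of actions. The lower bound holds for i.i.d. contexts with two actions. So hiding the contexts brings a curse of dimensionality into a linear problem, but the exponent depends only on the square root of the dimension.

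## 1 Introduction

Many learning systems act on information that they never get to see. A server ships a decision rule to a phone, the phone applies it to circumstances that stay on the device, and all that comes back is a measure of how well things went. The same loop describes online controlled experiments [18] and black-box policy search [23]. It also describes Valiant's model of evolution [24], where a genome is judged by its fitness and gets no record of the situations it met. We would like to know which guarantees of learning theory survive in this loop.

Linear contextual bandits are a good test case. Each round presents a *context*, which is a set of actions in $\mathbb R^d$, and the expected reward is an unknown linear function of the chosen action. When the learner sees the contexts, the optimal regret is $\tilde\Theta(d\sqrt T)$ [1, 8]. The standard algorithms regress the rewards on the chosen actions, so they need to know what those actions were.

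Hanna, Yang and Fragouli [14] asked how much of this information has to reach the learner. If the contexts are drawn from a known distribution, then none of it does. The learner can compute the average action of any policy and regress on that. For an unknown distribution, they kept the same regret rate by sending about $5d$ bits per context.

In the remaining case, the distribution is unknown and nothing about the context is sent. Now the average reward of a policy depends on two unknowns, and one can imitate the other. For example, an action that is slightly harmful in a common situation has the same effect as one that is very harmful in a rare situation. To our knowledge, the best bounds available in fixed dimension were the usual $\Omega(\sqrt T)$ lower bound and a $T^{1-\Theta(1/d)}$ upper bound from grid search.

**Our results.** We show that neither bound has the right exponent. We give a learner with regret $\tilde O(T^{1-1/(5\sqrt d+5)})$ against adversarial contexts. We also show that, for $d\ge 11$, every learner has regret $\Omega(d^{-3/2}T^{1-2/\sqrt d})$ on some i.i.d. instance. So once $\varepsilon$ is below a suitable inverse polynomial in $d$, reaching average regret $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\sqrt d)}$ rounds. These results are statistical. Our learner is explicit, but it is not computationally efficient.

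## 2 Setting

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and write $y_-:=\max\{-y,0\}$. A *context* is a nonempty finite set $A\subseteq\mathbb B$. A *policy* $\psi$ is a measurable rule that assigns to each context $A$ a distribution $\psi(A)$ on $A$.

A learner and an adversary interact for a known number $T$ of rounds. The adversary first fixes a hidden parameter $\theta^\star\in\mathbb B$. Round $t$ then goes as follows.

1. The adversary chooses a context $A_t$, which may depend on all earlier rounds.
2. The learner chooses a policy $\psi_t$, possibly at random, without seeing $A_t$.
3. An action $a_t\sim\psi_t(A_t)$ is drawn. The learner does not see it either.
4. The learner observes a reward $r_t\in[-1,1]$. Its conditional mean, given everything so far, is $\langle\theta^\star,a_t\rangle$.

We compare the learner with the best action in every context:

$$R_T:=\mathbb E\sum_{t=1}^T\Big(\max_{a\in A_t}\langle\theta^\star,a\rangle-\langle\theta^\star,a_t\rangle\Big).$$

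Every point of $\operatorname{conv}A$ is the mean of a distribution on $A$, so we may describe a policy by the mean of its action. The *greedy policy* for a vector $\mu$ picks an action maximizing $\langle\mu,a\rangle$. All ties are broken by a fixed measurable rule. The notation $\tilde O$ hides factors polynomial in $d$ and $\log T$.

The following two theorems are our main results.

**Theorem 1 (upper bound).** *There is a learner that, for all $d,T\ge1$, every $\theta^\star\in\mathbb B$ and every adversary, has regret*

$$R_T\le 26\,d^{7/4}(\ln 3T)^{1/4}\;T^{1-\frac1{5\sqrt d+5}}.$$

**Theorem 2 (lower bound).** *There is an absolute constant $c>0$ with the following property. For all $d\ge11$, all $T\ge1$ and every learner, there are a parameter $\theta^\star$ and a distribution over contexts with at most two actions such that, with i.i.d. contexts and rewards in $\{-1,1\}$,*

$$R_T\ge c\,d^{-3/2}\;T^{1-\frac2{\sqrt d}}.$$

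**Remark 3.** Theorem 2 puts no restriction on the policies or on the learner's running time. It rules out every bound of the form $C(d)\,T^{1-\alpha}$ with $\alpha>0$ independent of $d$, however fast $C(d)$ grows.

## 3 Related work

**Hidden contexts.** The closest work is [14], whose learner for a known distribution operates in our protocol. The same authors later extended their reduction to unknown distributions [15], using observed contexts to estimate the average actions. Kirschner and Krause [16] hide the context but reveal its distribution in each round.

**Private contextual bandits.** Under local differential privacy, the learner receives a noisy message computed from the context and the reward. The first regret bound was of order $T^{3/4}$ [25], and $\sqrt T$ is now known to be attainable [6, 7, 20]. Under joint privacy, the cost is only additive, even for adversarial contexts [26]. Theorem 2 shows that withholding the context is far more expensive than privatizing it.

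**Correlational statistical queries.** With two actions and i.i.d. contexts, running a policy amounts to asking a correlational statistical query [4]. Such queries characterize evolvability [11]. Feldman [12] proved that polynomially many of them cannot learn conjunctions under an unknown distribution. He pairs each target with a distribution that makes the labelled data mimic a fixed reference, and we borrow this device. His bound is quasi-polynomial and needs the dimension to grow as the error shrinks, whereas ours holds in fixed dimension. We also use a hidden direction and a polynomial feature map, both familiar from statistical query lower bounds [9, 10].

**Low-rank matrices.** The square root in our upper bound has the same origin as the one in Lovett's bound on communication complexity in terms of rank [21]. Rothvoss [22] reproved that bound by rounding a factorization with random hyperplanes [13]. We use the same rounding. Our matrices have entries arbitrarily close to zero, so we choose a new factorization after every cut, using Lewis's position for subspaces of $L_1$ [19]. A regularized form of this position appears in private regression [6].

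**Bandit tools.** We use barycentric spanners [3] to handle large contexts. Building the estimator for exponential weights from a kernel that depends on the current weights is an idea from bandit convex optimization [5]. Our kernel is different, and the reward here is not concave in the parameter of the policy.

## 4 Warmup: A $T^{1-1/(d+2)}$ learner

The simplest learner treats candidate parameters as unrelated arms. It takes an $\varepsilon$-net $\Theta$ of $\mathbb B$ with $|\Theta|\le(3/\varepsilon)^d$ and runs Exp3 [2] on the greedy policies of the points of $\Theta$.

**Theorem 4.** *With $\varepsilon=\min\{1,3T^{-1/(d+2)}\}$, this learner has regret $\tilde O(T^{1-1/(d+2)})$.*

*Proof.* If $\varepsilon=1$, the trivial bound $R_T\le2T$ suffices. Otherwise, take $\theta\in\Theta$ within $\varepsilon$ of $\theta^\star$. If $a$ is greedy for $\theta$ and $a^\star$ is optimal, then
$$\langle\theta^\star,a^\star-a\rangle\le\langle\theta^\star-\theta,a^\star-a\rangle\le2\varepsilon .$$
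Exp3 loses $O(\sqrt{T|\Theta|\ln|\Theta|})$ in expectation relative to any fixed arm. Adding $2\varepsilon T$ gives the claim. ∎

This learner is slow because each reward tells it about only one candidate. To do better, we need policies whose rewards carry information about all the candidates at once.

## 5 A $T^{1-\Omega(1/\sqrt d)}$ learner

We will keep a distribution $\rho$ over candidates and usually play greedily for its mean $\mu$. Occasionally we will *probe*, which means deploying a policy only to update $\rho$.

We first show that every mistake of the greedy policy shows up in a short list of pairwise comparisons. A policy can compute this list from $\mu$ and the context.

**Lemma 5.** *Let $n:=2d+1$. Given $\mu\in\mathbb R^d$ and a context $A$, let $a^+$ be the greedy action. There are vectors $c_1,\dots,c_n$ and $x_1,\dots,x_n\in\mathbb B$ such that $c_j\pm x_j\in\operatorname{conv}A$ and $\langle\mu,x_j\rangle\ge0$ for every $j$, and*

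$$\max_{a\in A}\langle\theta,a-a^+\rangle\le2\sum_{j=1}^n\langle\theta,x_j\rangle_-\qquad\text{for every }\theta\in\mathbb R^d .$$

*Proof.* Let $a^-$ minimize $\langle\mu,a\rangle$ over $A$, and put $x_1:=(a^+-a^-)/2$. For each $a\in A$, choose a point $\bar a$ on the segment from $a^-$ to $a^+$ with $\langle\mu,\bar a\rangle=\langle\mu,a\rangle$. Then $\bar a=a^+-2\tau_ax_1$ for some $\tau_a\in[0,1]$, and $y_a:=(a-\bar a)/2$ is orthogonal to $\mu$.

Among the vectors $y_a$, choose a basis $y_1,\dots,y_r$ of their span with the largest volume. By Cramer's rule, every $y_a$ is a combination of this basis with coefficients in $[-1,1]$. Therefore

$$\langle\theta,a-a^+\rangle=2\langle\theta,y_a\rangle-2\tau_a\langle\theta,x_1\rangle\le2\sum_{i=1}^r|\langle\theta,y_i\rangle|+2\langle\theta,x_1\rangle_- .$$

Since $|y|=y_-+(-y)_-$, the list $x_1,\pm y_1,\dots,\pm y_r$, padded with zeros, satisfies the inequality. Each entry is half the difference of two points of $\operatorname{conv}A$, and we let $c_j$ be their midpoint. ∎

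Now fix one comparison $x$, so that $\langle\mu,x\rangle\ge0$. Think of each candidate $\theta$ as placing a signed stake $K(\theta,x)$ and winning $K(\theta,x)\langle\theta^\star,x\rangle$. We want a correct candidate never to lose, and to win whenever $\mu$ gets the comparison wrong. We also want the stakes to nearly cancel under $\rho$, so that the average candidate wins almost nothing. Every mistake then moves weight towards the truth.

The difficulty is that the learner must settle these bets without seeing $x$. So we split the stake into a factor $f(\theta)$, which the learner evaluates, and a factor $g(x)$, which the policy evaluates. Put

$$q:=1-\frac2{\pi\sqrt d}\in(0,1).$$

**Lemma 6.** *Let $\rho$ be a distribution with full support on a finite set $\Theta\subseteq\mathbb B\setminus\{0\}$. Let $\mu$ be its mean, and let $H:=\{x\in\mathbb B:\langle\mu,x\rangle\ge0\}$. Fix an integer $k\ge0$ and put $\Lambda:=d\,2^{k+1}$. There is a random pair of functions $f:\Theta\to[-1,1]$ and $g:H\to[-1,1]$ such that the kernel $K(\theta,x):=\Lambda\,\mathbb E[f(\theta)g(x)]$ satisfies, for every $x\in H$,*

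*(a) $K(\theta,x)\langle\theta,x\rangle\ge\langle\theta,x\rangle_-^2$ for every $\theta\in\Theta$;*

*(b) $0\le\sum_\theta\rho(\theta)K(\theta,x)\le q^k$.*

We prove this in Section 5.1. The point is that making the imbalance in (b) smaller than $\delta$ only needs a scale $\Lambda$ of order $d\,\delta^{-O(\sqrt d)}$, however many candidates there are.

To settle the bets, the learner draws a random sign $\sigma$. The policy plays an action with mean $c_j+\sigma g(x_j)x_j$, which lies in $\operatorname{conv}A$. Multiplying the reward by $\sigma$ removes the contribution of $c_j$ in expectation and leaves $g(x_j)\langle\theta^\star,x_j\rangle$.

> **Algorithm 1.**
> **Input:** horizon $T$, depth $k$, probing probability $p$, step size $\eta$.
>
> Let $\Theta$ be a maximal subset of $\mathbb B\setminus\{0\}$ with pairwise distances greater than $1/T$. Let $\rho_1$ be uniform on $\Theta$.
>
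> For $t=1,\dots,T$:
>
> 1. Let $\mu_t$ be the mean of $\rho_t$.
> 2. With probability $1-p$, deploy the greedy policy for $\mu_t$ and set $\rho_{t+1}\leftarrow\rho_t$.
> 3. Otherwise, probe:
>    - Independently draw $(f,g)$ from Lemma 6 applied to $\rho_t$, a uniform $j\in\{1,\dots,n\}$, and a uniform $\sigma\in\{-1,1\}$.
>    - Deploy the policy that, on context $A$, applies Lemma 5 to $(\mu_t,A)$ and plays an action with mean $c_j+\sigma g(x_j)x_j$.
>    - Observe $r_t$ and set $\rho_{t+1}(\theta)\propto\rho_t(\theta)\exp\big(\eta\,\sigma r_tf(\theta)\big)$.

**Theorem 7 (Informal).** *With suitable parameters, Algorithm 1 has regret $\tilde O(T^{1-1/(5\sqrt d+5)})$.*

*Proof sketch.* Aim for average regret $\varepsilon$, and take $p=\varepsilon$ and $q^k\approx\varepsilon^2$. Then $\Lambda=\varepsilon^{-O(\sqrt d)}$, ignoring factors of $d$. Suppose the greedy policy loses much more than $\varepsilon$ per round. By Lemmas 5 and 6, the candidate nearest to $\theta^\star$ then gains at least about $\varepsilon^2/\Lambda$ per probe on the average candidate. But over $pT$ probes, exponential weights lets no candidate gain more than $\tilde O(\sqrt{pT})$. These two facts conflict once $T$ is much larger than $\Lambda^2\varepsilon^{-5}$. ∎

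Appendix A gives the parameters and the complete argument.

### 5.1 Constructing the kernel

The obvious stake is $K(\theta,x)=\langle\theta,x\rangle$. It satisfies (a) and is easy to split, but its average $\langle\mu,x\rangle$ can be large. We fix this by giving more weight to the candidates that bet against $\mu$. The weights come from a random labelling in which $\theta$ and $x$ tend to get the same label when their inner product is negative.

**Lemma 8.** *Let $S\subseteq\mathbb R^d\setminus\{0\}$ be finite, with positive weights $\rho(\theta)$, and let $k\ge0$. There is a random pair of maps $s:S\to\{-1,1\}^k$ and $s':\mathbb R^d\to\{-1,1\}^k$ such that $W(\theta,x):=2^k\Pr[s(\theta)=s'(x)]$ satisfies*

*(a) $W(\theta,x)\ge1$ whenever $\langle\theta,x\rangle\le0$;*

*(b) $\sum_{\theta\in S}\rho(\theta)\langle\theta,x\rangle W(\theta,x)\le q^k\sum_{\theta\in S}\rho(\theta)\langle\theta,x\rangle$ for every $x\in\mathbb R^d$.*

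*Proof.* We use induction on $k$. The claim is immediate if $k=0$ or $S$ is empty.

*Choosing coordinates.* Let $E$ be the span of $S$. Among invertible linear maps $M$ of $E$, maximize

$$\Phi(M):=\ln|\det M|-\sum_\theta\rho(\theta)\|M\theta\| .$$

The sum is a norm of $M$, because $S$ spans $E$. So $\Phi$ tends to $-\infty$ as $\|M\|\to\infty$ or $\det M\to0$, and a maximizer exists. Write $u_\theta:=M\theta\ne0$. For $v\in E$, the derivative of $\Phi((I+\tau vv^T)M)$ vanishes at $\tau=0$. This gives the first identity below, and summing it over an orthonormal basis of $E$ gives the second:

$$\sum_\theta\rho(\theta)\frac{\langle u_\theta,v\rangle^2}{\|u_\theta\|}=\|v\|^2,\qquad\sum_\theta\rho(\theta)\|u_\theta\|=\dim E\le d.\tag{1}$$

For $x\in\mathbb R^d$, let $v_x$ be $M^{-T}$ applied to the projection of $x$ onto $E$. Then $\langle\theta,x\rangle=\langle u_\theta,v_x\rangle$ for all $\theta\in S$. Cauchy–Schwarz and (1) give

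$$\sum_\theta\rho(\theta)\langle\theta,x\rangle\le\sqrt d\,\|v_x\|.\tag{2}$$

*The first bit.* Draw a standard Gaussian vector $\zeta\in E$. With the convention $\operatorname{sign}0=1$, set

$$s_1(\theta):=\operatorname{sign}\langle\zeta,u_\theta\rangle,\qquad s_1'(x):=-\operatorname{sign}\langle\zeta,v_x\rangle .$$

Let $\gamma_{\theta,x}$ be the cosine of the angle between $u_\theta$ and $v_x$, or $0$ if $v_x=0$. A random hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$ [13]. Hence

$$W_1(\theta,x):=2\Pr[s_1(\theta)=s_1'(x)]=1-\frac2\pi\arcsin\gamma_{\theta,x},$$

and this also holds when $v_x=0$. In particular, $W_1(\theta,x)\ge1$ whenever $\langle\theta,x\rangle\le0$.

The numbers $\langle\theta,x\rangle$ and $\gamma_{\theta,x}$ have the same sign, and $|\arcsin\gamma|\ge|\gamma|$. Also, (1) gives $\sum_\theta\rho(\theta)\langle\theta,x\rangle\gamma_{\theta,x}=\|v_x\|$. Together with (2), these facts give

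$$\sum_\theta\rho(\theta)\langle\theta,x\rangle W_1(\theta,x)\le\sum_\theta\rho(\theta)\langle\theta,x\rangle-\frac2\pi\|v_x\|\le q\sum_\theta\rho(\theta)\langle\theta,x\rangle.\tag{3}$$

This holds whatever the sign of the last sum.

*The remaining bits.* The first bit splits $S$ into sets $S_{1}$ and $S_{-1}$. Given $\zeta$, apply the induction hypothesis with $k-1$ bits to each set $S_b$, keeping the weights $\rho$. Call the resulting function $W^{(b)}$. A point $\theta$ takes its remaining bits from the maps for $b=s_1(\theta)$, and a point $x$ takes them from the maps for $b=s_1'(x)$. Then

$$W(\theta,x)=\mathbb E_\zeta\Big[2\cdot\mathbf 1\{\theta\in S_{s_1'(x)}\}\,W^{(s_1'(x))}(\theta,x)\Big].$$

If $\langle\theta,x\rangle\le0$, the last factor is at least $1$, so $W\ge W_1\ge1$. This proves (a). For (b), the induction hypothesis gives

$$\sum_\theta\rho(\theta)\langle\theta,x\rangle W(\theta,x)\le q^{k-1}\,\mathbb E_\zeta\Big[2\sum_{\theta\in S_{s_1'(x)}}\rho(\theta)\langle\theta,x\rangle\Big]=q^{k-1}\sum_\theta\rho(\theta)\langle\theta,x\rangle W_1(\theta,x),$$

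and (3) finishes the proof. ∎

The reweighting may overshoot and make the average stake negative. In that case we mix it with the obvious stake.

*Proof of Lemma 6.* Apply Lemma 8 with $S=\Theta$, and put $\omega(x):=\sum_\theta\rho(\theta)\langle\theta,x\rangle W(\theta,x)$. For $x\in H$, we have $\omega(x)\le q^k\langle\mu,x\rangle\le q^k$. Define $\alpha(x)\in[0,1]$ by

$$\alpha(x):=1\ \text{ if }\omega(x)\ge0,\qquad\alpha(x):=\frac{\langle\mu,x\rangle}{\langle\mu,x\rangle-\omega(x)}\ \text{ otherwise.}$$

Independently draw the maps $(s,s')$, a uniform coordinate $i\in\{1,\dots,d\}$, and a uniform sign $\xi_b$ for each $b\in\{-1,1\}^k$. Then use a fair coin to choose between the two pairs

$$\begin{aligned}f(\theta)&=\theta_i\,\xi_{s(\theta)},&g(x)&=\alpha(x)\,x_i\,\xi_{s'(x)},\\f(\theta)&=\theta_i,&g(x)&=2^{-k}(1-\alpha(x))\,x_i,\end{aligned}$$

where $\theta_i$ and $x_i$ denote coordinates. All these functions take values in $[-1,1]$. Since $\mathbb E[\xi_{s(\theta)}\xi_{s'(x)}]=2^{-k}W(\theta,x)$, we get

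$$K(\theta,x)=\langle\theta,x\rangle\big(\alpha(x)W(\theta,x)+1-\alpha(x)\big).$$

The second factor is nonnegative, and it is at least $1$ when $\langle\theta,x\rangle\le0$. This gives (a). The average of $K$ under $\rho$ is $\alpha(x)\omega(x)+(1-\alpha(x))\langle\mu,x\rangle=\max\{\omega(x),0\}$, which gives (b). ∎

## 6 The lower bound

Could a better learner remove the dimension from the exponent? Here we explain why it cannot. Appendix B contains the proof of Theorem 2.

Suppose each context offers a choice between doing nothing and taking an action $x$. If $x$ has density $p$, then the value of any policy depends on the environment only through the product $p(x)\langle\theta^\star,x\rangle$. The adversary chooses $p$, so up to normalization it can make this product look however it likes, as long as the sign is right.

With quadratic features, a linear function in dimension $d$ can be negative exactly on a thin slab in dimension $m\approx\sqrt{2d}$. We give the slab a width of about $1/N$ and a hidden direction. We then choose $p$ so that the product is a constant plus a ripple across the slab, with all frequencies of the ripple at least $N$. By Plancherel's theorem, the squared correlation between any fixed policy and the ripple is at most $N^{-m}$ on average over the direction.

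So the learner needs roughly $N^m$ rounds to find the slab. Until then it can do little better than always taking the action, which costs about $N^{-2}$ per round. Choosing $N\approx T^{1/m}$ gives the exponent $1-\Theta(1/\sqrt d)$.

## 7 Discussion and open problems

We have determined the order of the exponent, but not its leading constant. If the minimax regret is written as $T^{1-\beta_d/\sqrt d}$, our proofs place $\beta_d$ between $1/5-o(1)$ and $\sqrt2+o(1)$.

Our learner stores up to $(3T)^d$ weights. We do not know whether the same regret is possible in time polynomial in both $d$ and $T$.

Finally, our probes are not greedy policies. A system that can only tune the weight vector of a linear ranker is still subject to Theorem 2, but the best upper bound we have for it is Theorem 4. It would be interesting to know which of the two is right for such a system.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

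[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[4] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *JMLR*, 2002.

[5] S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[6] F. Chen, J. Li, A. Rakhlin and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

[7] F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv preprint, 2025.

[8] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

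[9] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

[10] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[11] V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.

[12] V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011.

[13] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

[14] O. Hanna, L. Yang and C. Fragouli. Learning from distributed users in contextual linear bandits without sharing the context. *NeurIPS*, 2022.

[15] O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.

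[16] J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019.

[17] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004. (The discretization in Section 4 follows this paper.)

[18] R. Kohavi, R. Longbotham, D. Sommerfield and R. Henne. Controlled experiments on the web: Survey and practical guide. *Data Mining and Knowledge Discovery*, 2009.

[19] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[20] J. Li, D. Simchi-Levi and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.

[21] S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 2016.

[22] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv preprint, 2014.

[23] T. Salimans, J. Ho, X. Chen, S. Sidor and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv preprint, 2017.

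[24] L. Valiant. Evolvability. *Journal of the ACM*, 2009.

[25] K. Zheng, T. Cai, W. Huang, Z. Li and L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

[26] X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

## Appendix A: Regret analysis of the $T^{1-\Omega(1/\sqrt d)}$ learner

This appendix makes Theorem 7 precise and deduces Theorem 1. Recall that $n=2d+1$ and $\Lambda=d\,2^{k+1}$, and put $L:=d\ln(3T)>1$.

Comparing volumes gives $|\Theta|\le(2T+1)^d$, so $\ln|\Theta|\le L$. By maximality, every nonzero point of $\mathbb B$ is within $1/T$ of $\Theta$, and by continuity so is the origin. Fix $\theta^\circ\in\Theta$ with $\|\theta^\circ-\theta^\star\|\le1/T$.

**Theorem 9.** *For every $k\ge0$ and $p\in(0,1]$, Algorithm 1 with $\eta=\sqrt{2L/(pT)}$ satisfies*

$$R_T\le2pT+2+2nT\sqrt{q^k+2\Lambda\eta}.$$

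*Proof.* Let $\mathcal F_t$ be the $\sigma$-algebra generated by the first $t-1$ rounds and by $A_t$. Let $x_{t,1},\dots,x_{t,n}$ be the vectors of Lemma 5 for $(\mu_t,A_t)$, and let $K_t$ be the kernel of Lemma 6 for $\rho_t$. These are $\mathcal F_t$-measurable, and they are defined whether or not round $t$ is a probe. We will bound

$$\mathcal E:=\frac1{nT}\,\mathbb E\sum_{t=1}^T\sum_{j=1}^n\langle\theta^\circ,x_{t,j}\rangle_-^2 .$$

Set $Y_t(\theta):=\sigma r_tf(\theta)$ on probes and $Y_t(\theta):=0$ on other rounds. Write $\bar Y_t:=\sum_\theta\rho_t(\theta)Y_t(\theta)$.

The learner's draws in round $t$ are made after $A_t$ is chosen. Condition on $\mathcal F_t$, on the round being a probe, and on $f,g,j$. The sign $\sigma$ is still uniform, so $\sigma r_t$ has mean $g(x_{t,j})\langle\theta^\star,x_{t,j}\rangle$. Averaging over the other draws gives

$$\mathbb E[Y_t(\theta)\mid\mathcal F_t]=\frac p{n\Lambda}\sum_{j=1}^nK_t(\theta,x_{t,j})\langle\theta^\star,x_{t,j}\rangle .$$

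We have $|K_t|\le\Lambda$, so replacing $\theta^\star$ by $\theta^\circ$ changes each summand by at most $\Lambda/T$. Parts (a) and (b) of Lemma 6 now give, respectively,

$$\mathbb E\sum_tY_t(\theta^\circ)\ge\frac{pT}\Lambda\Big(\mathcal E-\frac\Lambda T\Big),\qquad\mathbb E\sum_t\bar Y_t\le\frac{pT}\Lambda\,q^k.\tag{4}$$

Next we use the update rule. Let $P$ be the number of probes. Since $|Y_t|\le1$, Hoeffding's lemma gives

$$\eta\sum_tY_t(\theta^\circ)-L\le\ln\sum_\theta\rho_1(\theta)e^{\eta\sum_tY_t(\theta)}=\sum_t\ln\sum_\theta\rho_t(\theta)e^{\eta Y_t(\theta)}\le\eta\sum_t\bar Y_t+\frac{\eta^2P}2 .$$

As $\mathbb EP=pT$, the two expectations in (4) satisfy

$$\mathbb E\sum_tY_t(\theta^\circ)-\mathbb E\sum_t\bar Y_t\le\frac L\eta+\frac{\eta pT}2=\eta pT .$$

Combining this with (4), and using $1/T\le\eta$, we obtain

$$\mathcal E\le q^k+\frac\Lambda T+\Lambda\eta\le q^k+2\Lambda\eta .$$

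Finally, a probe has regret at most $2$. By Lemma 5 applied to $\theta^\circ$, a greedy round has regret at most $2/T+2\sum_j\langle\theta^\circ,x_{t,j}\rangle_-$. Summing over rounds and applying Cauchy–Schwarz gives $R_T\le2pT+2+2nT\sqrt{\mathcal E}$. ∎

*Proof of Theorem 1.* Take

$$\varepsilon:=T^{-1/(5\sqrt d+5)},\qquad p:=\varepsilon,\qquad k:=\big\lceil\pi\sqrt d\,\ln(1/\varepsilon)\big\rceil .$$

Then $q^k\le\exp(-2k/(\pi\sqrt d))\le\varepsilon^2$. Since $\pi\ln2<5/2$, we also have

$$\Lambda\le4d\,\varepsilon^{-\frac52\sqrt d},\qquad\eta=\sqrt{2L}\;\varepsilon^{\frac52\sqrt d+2}.$$

So $q^k+2\Lambda\eta\le(1+8d\sqrt{2L})\,\varepsilon^2\le13d\sqrt L\,\varepsilon^2$. Using $n\le3d$ and $\varepsilon T\ge1$ in Theorem 9 gives

$$R_T\le\big(4+6\sqrt{13}\,d^{3/2}L^{1/4}\big)\varepsilon T\le26\,d^{7/4}(\ln3T)^{1/4}\,\varepsilon T.\qquad∎$$

## Appendix B: Proof of the lower bound

### B.1 A ripple with no low frequencies

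Define the smooth even functions

$$G(z):=\Big(\frac{\sin\pi z}{\pi z}\Big)^2\cos4\pi z,\qquad F(z):=1-\tfrac43G(z),$$

with $G(0)=1$. Note that $|F|\le7/3$.

**Lemma 10.** *(a) There is a probability density $h$, supported on $1\le|\xi|\le3$, with $G(z)=\int h(\xi)e^{2\pi i\xi z}\,d\xi$.*

*(b) There is $z_0\in(0,1/8)$ such that $F(z)<0$ for $|z|<z_0$ and $F(z)>0$ for $|z|>z_0$. The function $Q(z):=F(z)/(z^2-z_0^2)$ extends to a nonnegative, continuous, integrable function on $\mathbb R$.*

*Proof.* The first factor of $G$ is the Fourier transform of the triangular density on $[-1,1]$. Multiplying by the cosine replaces that density with the average of its shifts by $\pm2$. This proves (a).

On $[0,1/8]$, both factors of $G$ are nonnegative and strictly decreasing, and $G$ falls from $1$ to $0$. So it equals $3/4$ at a unique point $z_0$ there. On $[1/8,3/8]$ we have $G\le0$. For $z\ge3/8$ we have $G(z)\le(\pi z)^{-2}\le64/(9\pi^2)<3/4$. This gives the signs of $F$, and hence $Q\ge0$. Since $F$ is smooth and vanishes at $\pm z_0$, the function $Q$ extends continuously to these points. It is integrable because $Q(z)=O(z^{-2})$. ∎

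We will use the absolute constants $c_1:=\max\{1,\int Q\}$ and $c_2:=\int F_->0$.

### B.2 The instances

Let $\ell$ be the largest integer with $\ell(\ell-1)/2+1\le d$, and put $m:=\ell-2$. Since $d\ge11$, we have $\ell\ge5$ and $m\ge3$. We also have $\ell^2/4\le d\le\ell(\ell+1)/2$, so

$$\sqrt d\le\ell\le2\sqrt d.\tag{5}$$

Consider pairs consisting of a symmetric $(m+1)\times(m+1)$ matrix and a scalar, with the Frobenius inner product on the matrices. They form a Euclidean space of dimension $\ell(\ell-1)/2+1$, which we identify with a subspace of $\mathbb R^d$.

Let $U$ be the uniform distribution on $\Omega:=[0,1]^m\times[-1,m+1]$. The last interval has length $\ell$. Fix $N\ge1$. For $w=(v,\tau)\in\Omega$ and a hidden vector $b\in[0,1]^m$, put $\tilde b:=(b,-1)$ and define

$$\phi(w):=\frac{(ww^T,\,1)}{\ell^2},\qquad\theta_b:=\frac{(\tilde b\tilde b^T,\,-z_0^2/N^2)}{\ell},\qquad z_b(w):=N(\langle b,v\rangle-\tau).$$

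Both vectors lie in $\mathbb B$, because $\|w\|^2+1\le m+(m+1)^2+1\le\ell^2$ and $\|\tilde b\|^2+1\le\ell$. Their inner product is

$$\langle\theta_b,\phi(w)\rangle=\frac{z_b(w)^2-z_0^2}{\ell^3N^2}.$$

Instance $b$ has parameter $\theta_b$ and rewards in $\{-1,1\}$. Its context is $\{0,\phi(w)\}$, where $w$ has density

$$p_b(w):=\frac{\ell N}{c_1}\,Q(z_b(w))$$

with respect to $U$. Integrating first over $\tau$ shows that $\int p_b\,dU\le1$. With the remaining probability, the context is $\{0\}$. The density was chosen so that

$$p_b(w)\,\langle\theta_b,\phi(w)\rangle=\kappa\,F(z_b(w)),\qquad\text{where }\kappa:=\frac1{c_1\ell^2N}\le\frac1{25N}.$$

We identify a policy with the function $\psi:\Omega\to[0,1]$ that gives its probability of choosing $\phi(w)$. Its expected reward is

$$V_b(\psi)=\kappa\int\psi\,dU-\tfrac43\kappa\,D_\psi(b),\qquad\text{where }D_\psi(b):=\int\psi(w)\,G(z_b(w))\,dU(w).\tag{6}$$

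The optimal policy chooses $\phi(w)$ exactly when $F(z_b(w))>0$. So its value is $V_b^\star=V_b(1)+\Delta$, where

$$\Delta:=\kappa\int F_-(z_b(w))\,dU(w)=\frac{\kappa c_2}{\ell N}=\frac{c_2}{c_1\ell^3N^2}.$$

To evaluate the integral, we used that $\langle b,v\rangle\in[0,m]$, so the range of $\tau$ contains the whole interval on which $|z_b|<z_0$. Since $V_b$ is linear, (6) gives

$$V_b^\star-V_b(\psi)=\Delta+V_b(1-\psi)\ge\Delta-\tfrac43\kappa\,|D_{1-\psi}(b)|.\tag{7}$$

By (6) and (7), a policy must correlate with the ripple in order to learn about $b$ or to avoid regret. The next lemma shows that a fixed policy can do so for very few $b$.

**Lemma 11.** *For every measurable $\psi:\Omega\to[0,1]$, we have $\int_{[0,1]^m}D_\psi(b)^2\,db\le N^{-m}$.*

*Proof.* Put $\psi_\xi(v):=\frac1\ell\int_{-1}^{m+1}\psi(v,\tau)e^{-2\pi iN\xi\tau}\,d\tau$, so that $|\psi_\xi|\le1$. By Lemma 10(a) and Jensen's inequality,

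$$D_\psi(b)^2\le\int h(\xi)\,\Big|\int_{[0,1]^m}\psi_\xi(v)\,e^{2\pi i\langle N\xi b,\,v\rangle}\,dv\Big|^2d\xi .$$

Integrate the squared modulus over all $b\in\mathbb R^m$. By Plancherel's theorem and a change of variables, the result is $|N\xi|^{-m}\int_{[0,1]^m}|\psi_\xi|^2$. This is at most $N^{-m}$, because $|\xi|\ge1$ on the support of $h$. ∎

### B.3 Proof of Theorem 2

Choose an absolute constant $N_0\ge64$ with $\frac8{3c_2}N_0^{-1/6}\le\frac12$, and set $N:=N_0T^{1/\ell}$.

Fix a learner. Let $\mathbb P_b$ be the joint law of its random seed and its rewards on instance $b$. The policy $\psi_t$ is a function of the seed and the earlier rewards. Given these, $r_t\in\{-1,1\}$ has mean $V_b(\psi_t)$. Let $\mathbb P_{\rm ref}$ be the law obtained when this mean is replaced by $\kappa\int\psi_t\,dU$. It does not depend on $b$. All integrals in $b$ below are over $[0,1]^m$.

We first show that the learner can hardly tell these laws apart. For two distributions on $\{-1,1\}$ with means $y$ and $y'$, the KL divergence is at most the $\chi^2$ divergence, which equals $(y-y')^2/(1-y'^2)$. Here $|V_b(\psi)|\le7\kappa/3<1/10$. So the chain rule and (6) give

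$$\mathrm{KL}(\mathbb P_{\rm ref}\,\|\,\mathbb P_b)\le2\kappa^2\,\mathbb E_{\rm ref}\sum_{t=1}^TD_{\psi_t}(b)^2 .$$

By Lemma 11, Pinsker's inequality and Jensen's inequality,

$$\int\mathrm{TV}(\mathbb P_{\rm ref},\mathbb P_b)\,db\le\kappa\sqrt{TN^{-m}}\le\tfrac1{25}\sqrt{TN^{-\ell}}\le\tfrac1{25}.\tag{8}$$

Next we show that the policies chosen under $\mathbb P_{\rm ref}$ are bad for a typical $b$. Define

$$Z_b:=\frac1{T\Delta}\sum_{t=1}^T\min\{\Delta,\;V_b^\star-V_b(\psi_t)\}\in[0,1].$$

By (7), Lemma 11 and Cauchy–Schwarz,

$$\int\mathbb E_{\rm ref}[Z_b]\,db\ge1-\frac{4\kappa}{3\Delta}N^{-m/2}=1-\frac{4\ell}{3c_2}N^{1-m/2}.$$

Since $m\ge3$, we have $\ell\le2^m$ and $m/2-1\ge m/6$. As $N\ge64$, it follows that $\ell N^{1-m/2}\le(2N^{-1/6})^m\le2N^{-1/6}$. By the choice of $N_0$, the right-hand side of the last display is therefore at least $1/2$.

Together with (8), this gives $\int\mathbb E_b[Z_b]\,db\ge\frac12-\frac1{25}>\frac25$. Choose $b$ with $\mathbb E_b[Z_b]\ge2/5$. On this instance, each context is independent of the policy it meets, so

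$$R_T=\mathbb E_b\sum_{t=1}^T\big(V_b^\star-V_b(\psi_t)\big)\ge\tfrac25\,T\Delta=\frac{2c_2}{5c_1N_0^2}\;\ell^{-3}\,T^{1-2/\ell}.$$

By (5), this is at least $c\,d^{-3/2}\,T^{1-2/\sqrt d}$ with $c:=c_2/(20c_1N_0^2)$. ∎
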